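# Optimization in Arrangements with Fewer Witnesses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Langerman and Steiger minimize a level convex function on the arrangement spanned by $n$ points in the plane with $O(\log^2 n)$ calls to a witness tool, $O(\log n)$ calls to a cell tool, and $O(n\log^3 n)$ additional time. With the same tools and any $2\le s\le n$, we reduce the witness calls to $O(\log^2 n/\log s)$, deterministically and in additional time $O(sn\log^2 n/\log s)$. For $s=n^\varepsilon$ the total number of calls is optimal. If we are also given a triangle containing an optimum and a tool for segments crossed by about $n\log n$ lines, then $O(\log n)$ calls and $O(n\log n)$ additional time suffice in expectation. The first algorithm extends to every fixed dimension. As applications, an Oja median can be found in expected time $O(n\log^2 n)$ in the plane, improving on $O(n\log^3 n)$, and in time $O(n^{d-1}\log^d n)$ for fixed $d\ge3$.

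## 1 Introduction

The lines through pairs of $n$ given points cut the plane into $O(n^4)$ cells. Several functions of statistical interest are simple on each cell, and one would like to minimize them without building the arrangement. Langerman and Steiger [10, Theorem 3] do this for a level convex function (one with convex sublevel sets) in time
$$O\big((n\log n+T_W(n))\log^2 n+T_C(n)\log n\big),\tag{1}$$
where $T_W$ and $T_C$ are the costs of two tools recalled below. Their algorithm nests two searches. The outer one selects $O(\log n)$ lines, and the inner one spends $O(\log n)$ witnesses on each. We improve (1) by making the inner searches share their witnesses.

We set up the problem in a fixed dimension $d\ge2$, on the real RAM. Let $P=\{p_1,\dots,p_n\}$ be distinct points of $\mathbb R^d$, not necessarily in general position, and let $f:\mathbb R^d\to\mathbb R$ be a level convex function that attains its minimum. A $d$-tuple $I=(i_1,\dots,i_d)$ of indices defines the affine function
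$$D_I(q)=\det(p_{i_1}-q,\dots,p_{i_d}-q).$$
We say that $I$ *crosses* a set if $D_I$ takes both positive and negative values on it. A set crossed by no tuple is *uncrossed*. A *witness* for a point $z$ is a closed halfspace, or all of $\mathbb R^d$, on which $f\ge f(z)$. The tools are as follows.

**Witness:** On input $p$, it returns $f(p)$ and a witness for $p$ that contains $p$. The time is $T_W(n)$.

**Cell:** The input is a nonempty, uncrossed, relatively open convex polyhedron $F$, described by $\log^{O(1)}n$ constraints. It returns a point $z$ with $f\ge f(z)$ on $F$, and the value $f(z)$. If $\dim F<d$, it also returns $O(1)$ witnesses for $z$ that together cover $F$. The time is $O(T_C(n)+T_W(n))$.

**Segment** (for Theorem 2 only)**:** It does the work of the cell tool on a bounded open segment in the plane that may be crossed. If $k$ pairs cross the segment, the time is $O\big((1+\frac{k}{n\log n})T_R(n)\big)$.

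In the plane, the first two are the operations used in [10]. There, the witnesses covering a segment are obtained by calling the witness tool infinitesimally to either side of the optimum on the segment [10, Lemma 8]. When $f$ has plateaus, it is an assumption on the tools that this yields a cover, so we have made it part of the specification.

Our results are the following.

**Theorem 1.** *Let $d=2$ and $2\le s\le n$. Given witness and cell tools, an optimum of $f$ can be found deterministically with $O(\log^2 n/\log s)$ witness calls and $O(\log n)$ cell calls, in total time*
$$O\Big((sn+T_W(n))\frac{\log^2 n}{\log s}+T_C(n)\log n\Big).$$
*Every algorithm that accesses $f$ only through these two tools, even a randomized one, needs $\Omega(\log n)$ calls in total on some input.*

**Theorem 2.** *Let $d=2$. Given witness, cell and segment tools, and a bounded open triangle containing an optimum, an optimum of $f$ can be found in expected time*
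$$O\big(n\log n+(T_W(n)+T_R(n))\log n+T_C(n)\big).$$

**Theorem 3.** *Let $d\ge2$ be fixed and $2\le s\le n$. Given witness and cell tools, an optimum of $f$ can be found deterministically with $O(\log^d n/\log s)$ witness calls and $O(\log^{d-1}n)$ cell calls, in total time*
$$O\Big((sn^{d-1}+T_W(n))\frac{\log^d n}{\log s}+T_C(n)\log^{d-1} n\Big).$$

With $s=\min\{n,\,2+T_W(n)/n\}$, Theorem 1 lowers the first term of (1) for every value of $T_W$. The gain is a factor $\Omega(\log n)$ if $T_W(n)=O(n)$ or $T_W(n)\ge n^{1+\varepsilon}$, and it is always $\Omega(\log\log n)$. Theorem 2 recovers the full logarithm in the common intermediate case where a tool consists of a sort and a linear scan. We leave open whether the witness and cell tools alone permit $O(\log n)$ calls together with $n\log^{O(1)}n$ additional time.

Several ingredients are borrowed. Querying at a centerpoint of candidate vertices appears in [10], and earlier in the work of Maass and Turán [11]. We use parametric search [13] with Cole's weights [7], which Agarwala and Fernández-Baca [1] carried to higher dimensions. Exploring several outcomes of a search in advance is also a familiar device. Its role here is to let one sequence of witnesses serve many lines.

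The closest later work is that of Ashur and Har-Peled [4]. They obtain $O(\log N)$ separation queries in the plane for $N$ *explicitly listed* lines, with an oracle whose answers are bounded by those lines. We use their vertex elimination in Section 3. In our setting the list would have quadratic size, and witnesses are arbitrary halfplanes. Chan's technique [5] finds a planar Tukey median in expected time $O(n\log n)$, but it requires a decomposition into smaller instances, which the tools above do not supply.

All our algorithms keep the best point $p^*$ evaluated so far and an open convex polyhedron $Q$. Initially $Q$ is a region $Q_0$ containing an optimum, either $\mathbb R^d$ or the given triangle. Each witness returned by a tool is subtracted from $Q$. Hence
$$f\ge f(p^*)\quad\text{on } Q_0\setminus Q.\tag{2}$$
If $Q$ becomes empty, then $p^*$ is optimal. If $Q$ becomes uncrossed, one cell call finishes the job. Emptiness and sidedness questions about $Q$ are linear programs, solvable in time linear in the number of constraints [14].

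We also use two deterministic constructions. Each takes time $O(N)$ on $N$ weighted objects in fixed dimension, repetitions allowed [6, 12].

* An approximate *centerpoint* of points: every closed halfspace containing it has at least a $1/(2d+2)$ fraction of the weight. One takes an exact centerpoint of a constant-size $\varepsilon$-approximation.
* A *cutting* for hyperplanes: a subdivision of space into $O(1)$ simplices, possibly unbounded, such that the hyperplanes meeting the interior of any one simplex have at most half the weight.

Section 2 gives applications. Section 3 treats explicit sets of lines, and Section 4 proves the theorems.

## 2 Applications

We first construct the tools in two general situations, and then apply both constructions to the Oja median.

**1. Piecewise linear convex functions.** A *support* of a convex function $f$ at $q$ is an affine function $\lambda\le f$ with $\lambda(q)=f(q)$.

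**Lemma 1.** *Suppose $f$ is convex, and affine on each cell of the arrangement. Then a witness call or a cell call reduces to computing one support, at a point of its argument, and solving $O(1)$ linear programs over that argument.*

*Proof.* If $\lambda$ is a support at $p$, then $\{\lambda\ge\lambda(p)\}$ is a witness for $p$.

For the cell tool, take a support $\lambda$ at a point of $F$. Since $F$ lies in a closed cell, $f-\lambda$ is affine on $F$. It is nonnegative and vanishes at a relative interior point, so it vanishes on the closure $\bar F$. As $f$ is bounded below, $\lambda$ has a minimizer $z$ on $\bar F$. The set $\{\lambda\ge\lambda(z)\}$ is a witness for $z$ and contains $F$. □

**2. Tools that begin by sorting.** The *angular order* at a point $q$ of the plane is the order, by direction, of the lines joining $q$ to the points of $P\setminus\{q\}$, with ties broken arbitrarily. Computing this order is often the expensive part of a tool.

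**Lemma 2.** *The $k$ pairs that cross a given bounded open segment or triangle in the plane can be listed in time $O(n\log n+k)$.*

*Proof.* A pair crosses a triangle exactly when it crosses one of its sides, so consider a segment. Choose coordinates in which it is $\{(t,0):a<t<b\}$, and write $p_i=(x_i,y_i)$.

If $y_i=0$, the pair $ij$ crosses exactly when $a<x_i<b$ and $y_j\ne0$. For $y_i\ne0$ put $\kappa_i(t)=(x_i-t)/y_i$. For two such points,
$$D_{ij}(t,0)=y_iy_j\big(\kappa_i(t)-\kappa_j(t)\big).$$
Sort the $\kappa_i$ just to the right of $a$, and then use insertion sort to obtain their order just to the left of $b$. The pairs swapped are exactly the remaining crossing pairs. □

**Lemma 3.** *Let $d=2$. Suppose that the witness tool, and the cell tool on segments, run in time $T(n)$ when supplied with the angular order at a point of their argument. Then there is a segment tool with $T_R(n)=O((n+T(n))\log n)$. Consequently, given a bounded open triangle containing an optimum, $f$ can be minimized in expected time $O((n+T(n))\log^2 n+T_C(n))$.*

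*Proof.* Keep the notation above. The $\kappa_i(t)$ are cotangents, so their order gives the angular order at $(t,0)$. List the $k$ crossing pairs and their roots on the segment. We maintain a subinterval $(a',b')$, the multiset of roots inside it, and the order just to the right of $a'$.

While roots remain, select their median $t$. Update a copy of the order to just right of $t$ by insertion sort, and call the witness tool at $(t,0)$. The witness contains a closed ray of the axis starting at $t$. Delete this ray from the interval. With $k'$ roots left, the step costs $O(n+k'+T(n))$ and leaves at most $k'/2$ roots. When none remain, call the cell tool on $(a',b')$.

Let $z$ be the best point evaluated. Every witness obtained is a witness for $z$. The segment is covered by those from the cell call together with the ones that last moved $a'$ and $b'$. The time is $O(k+(n+T(n))\log n)$, as required. The last assertion is Theorem 2 with $T_W(n)=O(n\log n+T(n))$. □

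**3. The Oja median.** An Oja median [16] of $P$ minimizes the total volume of the simplices formed with $d$ data points,
$$f(q)=\frac1{d!}\sum_{i_1<\dots<i_d}|D_{i_1\dots i_d}(q)|.$$
In the plane, the best previous bound we know is $O(n\log^3 n)$, which Aloupis, Langerman, Soss and Toussaint [3] derived from (1). For $d\ge3$, treating the problem as an $L_1$ fit with $\binom nd$ terms gives $O(n^d)$ [17]. Implemented methods are surveyed in [9].

**Lemma 4.** *An Oja median of $n$ points in the plane can be found in expected time $O(n\log^2 n)$, and deterministically in time $O(n\log^3 n/\log\log n)$. For fixed $d\ge3$ it can be found deterministically in time $O(n^{d-1}\log^d n)$.*

*Proof.* Lemma 1 applies, so we need a support at a given point $q$. For a set $J$ of $d-2$ indices, let $g_J=\sum_{i<j}|D_{Jij}|$. Since $\sum_Jg_J=\binom d2d!\,f$, it is enough to support each $g_J$.

Put $u_i=p_i-q$. If the $u_j$ with $j\in J$ are dependent, the zero function is a support. Otherwise, factor out their span. In suitable coordinates on the quotient plane, the images $\bar u_i$ satisfy $D_{Jij}(q)=\det(\bar u_i,\bar u_j)$. Discard the indices with $\bar u_i=0$. Choose signs $\epsilon_i$ so that each $\epsilon_i\bar u_i$ has argument in $[0,\pi)$, and number the remaining indices by increasing argument. Then
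$$\lambda_J=\sum_{i<j}\epsilon_i\epsilon_jD_{Jij}$$
is at most $g_J$ everywhere and equals $g_J$ at $q$. With $\hat x=(1,x)$ we have $D_{Jij}(x)=\det(\hat x,(\hat p_l)_{l\in J},\hat p_i,\hat p_j)$. Hence, once the order is known, prefix sums of the vectors $\epsilon_i\hat p_i$ give $\lambda_J$ in time $O(n)$.

For $d=2$ this shows that $T_W,T_C=O(n\log n)$, and Theorem 1 with $s=\Theta(\log n)$ gives the deterministic bound. Lemma 3 applies with $T(n)=O(n)$ once we have a triangle. If $P$ is collinear, $p_1$ is optimal. Otherwise take three data points spanning a triangle of area $\sigma>0$. Each barycentric coordinate $\mu$ of an optimum satisfies $|\mu|\sigma\le f(p_1)$. So the triangle on which all three coordinates exceed $-1-f(p_1)/\sigma$ will do.

For $d\ge3$, fix $d-3$ indices $J'$ with independent vectors $u_j$, and factor out their span. The planes normal to the nonzero images in $\mathbb R^3$ form a projective arrangement of at most $n$ lines. The order needed for $J=J'\cup\{i\}$ is the order in which line $i$ meets the others. After merging equal lines, we read all these orders from the arrangement in time $O(n^2)$ [8]. Thus $T_W,T_C=O(n^{d-1})$, and Theorem 3 with $s=2$ gives the bound. □

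## 3 Arrangements of lines

For Theorem 2 we need to locate an optimum among explicitly given lines. The first half of the next proof follows [4, Section 2.3], and the use of a tree separator is also found in that paper.

**Lemma 5.** *Let $Q$ be a bounded open triangle $\Delta$, and let $S$ be a set of at most $N$ lines. We can make $Q$ empty, or confine it to an open triangle $\Delta'\subseteq\Delta$ that meets no line of $S$. In expectation this takes $O(\log N)$ witness and segment calls and $O(N\log N)$ additional time. Every segment queried lies in $\Delta$ and is crossed by no line of $S$.*

*Proof.* Remove repeated lines. We may assume that $N$ exceeds a suitable constant.

*Eliminating vertices.* Let $V$ be the set of pairs of lines that meet in $Q$. We can count $V$, and draw $N$ independent uniform samples from it, in time $O(N\log N)$, as in [15]. To do so, cut the boundary of $Q$ at a point, so that each chord becomes an interval $[a_i,b_i]$. The members of $V$ are the pairs with $a_i<a_j<b_i<b_j$. Sweep by decreasing $b_i$, keeping the left endpoints in a balanced tree with subtree sizes. One sweep counts the partners of each $i$, and a second retrieves the pairs with prescribed ranks.

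Call the witness tool at a centerpoint of the sampled intersection points that remain in $Q$, and repeat until none remains. This takes $O(\log N)$ calls and $O(N)$ time.

The surviving members of $V$ are those whose intersection point lies in each of $O(\log N)$ open halfplanes. There are only $N^{O(\log N)}$ subsets of $V$ of this form. The sample misses a fixed subset of size at least $\eta|V|$ with probability at most $e^{-\eta N}$. So, for some $\eta=O(\log^2N/N)$, with probability at least $1/2$ no more than $\eta|V|$ pairs survive.

Iterate until $V$ is empty. Since $\eta^3N^2<1$, three successful iterations suffice, and the number of iterations has a geometric tail. Each adds $O(\log N)$ sides to $Q$. The expected costs are therefore as claimed.

*Searching among chords.* If $Q$ is not empty, let $Q'$ be its present value. The lines of $S$ form disjoint open chords of $Q'$. They divide $Q'$ into convex pieces with all corners on its boundary. Construct the pieces from the sorted endpoints, and triangulate each by diagonals from one corner. A side shared by two triangles is a full chord of $Q'$, and no line of $S$ crosses it. Hence the adjacency graph of the triangles is a tree of degree at most three.

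Choose an edge of the tree that leaves at most three quarters of the nodes on either side, and call the segment tool on its chord. Now $Q$ is convex and avoids the chord, so it lies on one side. Continue in the corresponding subtree. The tree has expected size $O(N)$, so after an expected $O(\log N)$ calls a single triangle $\Delta'$ remains. □

## 4 Arrangements of points

### 4.1 Tests from sorting networks

A *test* on a flat $A$ is a nonconstant affine function on $A$. The following *scheduler* uses Cole's weighting scheme [7] to certify that a region is uncrossed. We will feed it hypothetical answers, so it must terminate on any answers.

**Lemma 6.** *Let $A_1,\dots,A_r$, with $r\le n$, be flats of positive dimension, and let $\delta>0$ be a constant. There is a deterministic procedure that in each round offers $O(rn^{d-1})$ weighted tests on these flats, and receives signs $\pm$ for a subset having at least a $\delta$ fraction of the weight. Whatever signs it receives:*

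*(i) it stops after $O(\log n)$ rounds and $O(rn^{d-1}\log n)$ time;*

*(ii) for each given flat $A$, the set $X_A$ of points of $A$ that agree with all signs received for tests on $A$ is uncrossed.*

*Proof.* Fix a flat $A$ and a set $J$ of $d-2$ indices, and put
$$\omega_q(u,v)=\det\big((p_j-q)_{j\in J},\,u,\,v\big).$$
If $\omega_q(e,e')$ vanishes identically on $A$ for all standard basis vectors $e,e'$, then so does every $D_{Jij}$, and we ignore the pair $(A,J)$. Otherwise choose $e,e'$ for which it does not, and define
$$\gamma(q)=\omega_q(e,e'),\qquad \alpha_i(q)=\omega_q(e,p_i-q),\qquad \beta_i(q)=\omega_q(e',p_i-q).$$
These functions are affine, because a determinant with two columns equal to $q$ is zero. The Grassmann–Plücker relation gives
$$\gamma D_{Jij}=\alpha_i\beta_j-\alpha_j\beta_i.\tag{3}$$

The procedure has two stages, and in each it handles all pairs $(A,J)$ together. A function that is constant on $A$ is never offered, since its sign (possibly zero) can be computed directly.

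In the first stage, the functions $\gamma,\alpha_i,\beta_i$ that have no sign yet are offered with unit weights. This ends after $O(\log n)$ rounds.

In the second stage, for each $(A,J)$, we sort the indices with $\alpha_i\not\equiv0$ on $A$ by the key $\beta_i/\alpha_i$, breaking ties by index. We use a sorting network with $n$ wires and depth $O(\log n)$ [2], padded with dummy items. By (3),
$$\frac{\beta_j}{\alpha_j}-\frac{\beta_i}{\alpha_i}=\frac{\gamma D_{Jij}}{\alpha_i\alpha_j},\tag{4}$$
so the sign of $D_{Jij}$ decides the comparison of $i$ with $j$. Call a comparator *ready* if its inputs are known and it is undecided, and give it weight $4^{-t}$ if it lies at level $t$. Ready comparators that involve a dummy or a constant function are decided at once. The tests of the others are offered.

Deciding a comparator makes at most two deeper ones ready, so the total ready weight drops by at least half of its weight. Each round thus multiplies the total by at most $1-\delta/2$. The total starts at $O(rn^{d-1})$, and it is at least $n^{-O(1)}$ until all networks finish. Hence there are $O(\log n)$ rounds. A network has at most $n/2$ ready comparators at a time and $O(n\log n)$ comparators in all. This proves (i).

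For (ii), note that $\gamma,\alpha_i,\beta_i$ have constant signs on $X_A$. Moreover $\gamma$ is nonzero there, as is each $\alpha_i\not\equiv0$. Every comparison was decided correctly for every $q\in X_A$, so the one output order is sorted at all these points. By (4), $D_{Jij}$ cannot take both signs on $X_A$ if $i$ and $j$ were both sorted. If instead $\alpha_i\equiv0$, then (3) reads $\gamma D_{Jij}=-\alpha_j\beta_i$, and again the sign is constant. □

### 4.2 Clearing many lines at once

A line $\ell$ is *clear* if $\ell\cap Q$ is uncrossed (possibly empty). It stays clear as $Q$ shrinks. In [10], $O(\log n)$ witnesses clear one line. The same number can clear $n$ lines.

**Lemma 7.** *If $Q$ has $\log^{O(1)}n$ constraints, any $r\le n$ lines in $\mathbb R^d$ can be made clear deterministically with $O(\log n)$ witness calls and $O(rn^{d-1}\log n)$ additional time.*

*Proof.* Run the scheduler on the lines with $\delta=1/(2d+2)$, maintaining the intervals $\ell\cap Q$. Each offered test vanishes at one point of its line. Give that point the weight of the test, and call the witness tool at a centerpoint of all these points.

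The witness contains at least a $\delta$ fraction of the weight, and the points it contains are now outside $Q$. Each corresponding test therefore has a single sign on its interval $\ell\cap Q$. Report that sign, or $+$ if the interval is empty. At the end $\ell\cap Q\subseteq X_\ell$ for every line $\ell$, and Lemma 6 applies. □

### 4.3 Looking ahead

The next procedure makes $Q$ disjoint from a given proper flat $A$. Called on $A=\mathbb R^d$, it finds an optimum. For the moment, assume that every line is clear when the procedure is called on it.

> **Algorithm Remove($A$)**
>
> 1. If $\dim A=1$, go to step 3.
> 2. Start a scheduler on $A$ with $\delta=1/2$. In each of its rounds:
>    - (a) Build a cutting in $A$ for the zero sets of the offered tests.
>    - (b) For each hyperplane $B$ of $A$ spanned by a facet of the cutting, call Remove($B$). Then *read one bit*, naming the open side of $B$ that contains $Q\cap A$ (either side if this set is empty).
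>    - (c) Take the simplex whose interior contains the intersection of the named sides (the first simplex if the intersection is empty). For each test with no zero in that interior, report its sign there.
> 3. If $Q\cap A\neq\emptyset$, call the cell tool on $Q\cap A$.

We verify correctness by induction on $\dim A$. For a line, the cell call is legal by assumption, and its witnesses cover $Q\cap A$.

In higher dimension, after Remove($B$) the convex set $Q\cap A$ avoids $B$, so the bit is well defined. The intersection of the named sides is convex and avoids all facets, so it lies in the interior of one simplex. The tests reported carry at least half the weight, and their signs are valid on $Q\cap A$. By Lemma 6, $Q\cap A$ is uncrossed at step 3. For a proper flat, the cell call then removes it from $Q$. For $A=\mathbb R^d$, the cell call and (2) show that $p^*$ is optimal.

Each call makes $O(\log n)$ recursive calls. Hence a whole run reads $O(\log^{d-1}n)$ bits and makes $O(\log^{d-1}n)$ cell calls.

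It remains to clear the lines in time. Delete step 3 and regard the bits as input, and call the resulting program the *control*. It never consults $f$ or $Q$. Thus the flats it generates depend only on $P$ and the bits, and we can run it on any hypothetical sequence of bits.

Between consecutive bits, and before the first one, the control starts at most one call on a line, because such a call is immediately followed by a bit. In the same interval it advances at most $d$ schedulers, which costs $O(n^{d-1}\log n)$ including the cuttings. Its state can be copied within the same bound.

Let $b=\lfloor\log_2 s\rfloor$, and run Remove($\mathbb R^d$) in phases of $b$ bits.

> **Algorithm Phase**
>
> 1. From the present state, simulate the control on all possible values of the next $b$ bits. Collect the lines on which Remove is called before the last of these bits is read.
> 2. Clear all the collected lines by Lemma 7.
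> 3. Continue the actual run until it has read $b$ more bits or has ended.

The simulation follows a binary tree and collects at most $2^b-1<s$ lines. They include every line that the actual run meets during the phase, which justifies our assumption.

Steps 1 and 2 use $O(\log n)$ witness calls and $O(sn^{d-1}\log n)$ time. Since $s\le n$, there are $O(\log^{d-1}n/\log s)$ phases. The region $Q$ never has more than $O(\log^d n)$ constraints, so the linear programs solved in the actual run are negligible. Adding the $O(\log^{d-1}n)$ cell calls gives Theorem 3. The case $d=2$ is the upper bound of Theorem 1. □

### 4.4 The lower bound

Take $n$ even, and let $P=\{(i,0),(i,1):1\le i\le n/2\}$. For an integer $1\le t<n/2$, let $f_t$ be $0$ on the strip $t<x<t+1$ and $1$ elsewhere. This function is level convex.

The lines $x=i$ belong to the arrangement. So the argument $F$ of a witness or cell call, whether a point, a segment or a polygon, lies in $\{x\le t\}$, in the strip, or in $\{x\ge t+1\}$. Let the tool return a point of $F$ that depends only on $F$, together with its value. As the witness, let it return $\{x\le\sup_F x\}$, the whole plane, or $\{x\ge\inf_F x\}$, respectively.

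Each call then has at most three possible replies, and different values of $t$ require different outputs. For uniformly random $t$, the decision tree of a deterministic algorithm therefore has expected depth at least $\log_3(n/2-1)$. Averaging over random choices gives the same bound for randomized algorithms. This proves the remaining assertion of Theorem 1. □

### 4.5 Sampling the lines

Finally we prove Theorem 2. A segment that no line of a random sample crosses is crossed by few lines of the whole arrangement, so the segment tool handles it cheaply.

> **Algorithm Sample**
>
> 1. Draw $n$ pairs of points independently and uniformly. Apply Lemma 5 to their lines and the given triangle, obtaining $\Delta_1$.
> 2. List the pairs crossing $\Delta_1$, and draw $n$ of them in the same way (if there are any). Apply Lemma 5 inside $\Delta_1$, obtaining $\Delta_2$.
> 3. List the pairs crossing $\Delta_2$. Apply Lemma 5 to all of them inside $\Delta_2$, obtaining $\Delta_3$.
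> 4. Call the cell tool on $\Delta_3$ and return $p^*$.

We stop early if $Q$ becomes empty. Otherwise, after step $i\le3$ we enlarge $Q$ to $\Delta_i$, which preserves (2). Since $\Delta_3$ is uncrossed, the output is always optimal.

Call a sample from $m$ pairs *good* if every segment or triangle crossed by more than $14m\ln n/n$ of these pairs is crossed by a sampled pair. The set of crossing pairs is determined by the faces of the arrangement that contain the corners, so there are $O(n^{12})$ such sets. The sample misses any one set of that size with probability at most $n^{-14}$. Hence each of the two samples is good with probability $1-O(n^{-2})$, whatever happened before it was drawn.

If the first sample is good, at most $7n\ln n$ pairs cross $\Delta_1$ or any segment queried in step 1. The same holds for all later segments, since they lie in $\Delta_1$. Each segment call then costs $O(T_R(n))$, and each listing costs $O(n\log n)$ by Lemma 2. If the second sample is good as well, step 3 involves only $O(\log^2n)$ lines.

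Thus, by Lemma 5, each of steps 1–3 has expected cost
$$O\big(n\log n+(T_W(n)+T_R(n))\log n\big),$$
provided that the samples drawn up to that point are good. Otherwise its expected cost is at most $O(n)$ times larger, as there are fewer than $n^2$ pairs. This happens with probability $O(n^{-2})$, so it does not affect the bound. Step 4 adds $O(T_C(n)+T_W(n))$, and Theorem 2 follows. □

## References

1. R. Agarwala and D. Fernández-Baca. Weighted multidimensional search and its application to convex optimization. *SIAM J. Comput.*, 25:83–99, 1996.
2. M. Ajtai, J. Komlós, and E. Szemerédi. Sorting in $c\log n$ parallel steps. *Combinatorica*, 3:1–19, 1983.
3. G. Aloupis, S. Langerman, M. Soss, and G. Toussaint. Algorithms for bivariate medians and a Fermat–Torricelli problem for lines. *Comput. Geom. Theory Appl.*, 26:69–79, 2003.
4. S. Ashur and S. Har-Peled. On undecided LP, clustering and active learning. arXiv:2103.09308, 2021.
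5. T. M. Chan, S. Har-Peled, and M. Jones. Optimal algorithms for geometric centers and depth. arXiv:1912.01639, 2021.
6. B. Chazelle. Cutting hyperplanes for divide-and-conquer. *Discrete Comput. Geom.*, 9:145–158, 1993.
7. R. Cole. Slowing down sorting networks to obtain faster sorting algorithms. *J. ACM*, 34:200–208, 1987.
8. H. Edelsbrunner, J. O'Rourke, and R. Seidel. Constructing arrangements of lines and hyperplanes with applications. *SIAM J. Comput.*, 15:341–363, 1986.
9. D. Fischer, K. Mosler, J. Möttönen, K. Nordhausen, O. Pokotylo, and D. Vogel. Computing the Oja median in R: the package OjaNP. *J. Statist. Software*, 92(8), 2020.
10. S. Langerman and W. Steiger. Optimization in arrangements. In *Proc. 20th Sympos. Theoret. Aspects Comput. Sci.*, pages 50–61, 2003.
11. W. Maass and G. Turán. Algorithms and lower bounds for on-line learning of geometrical concepts. *Machine Learning*, 14:251–269, 1994.
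12. J. Matoušek. Approximations and optimal geometric divide-and-conquer. *J. Comput. System Sci.*, 50:203–208, 1995.
13. N. Megiddo. Applying parallel computation algorithms in the design of serial algorithms. *J. ACM*, 30:852–865, 1983.
14. N. Megiddo. Linear programming in linear time when the dimension is fixed. *J. ACM*, 31:114–127, 1984.
15. D. M. Mount and N. S. Netanyahu. Efficient randomized algorithms for robust estimation of circular arcs and aligned ellipses. *Comput. Geom. Theory Appl.*, 19:1–33, 2001.
16. H. Oja. Descriptive statistics for multivariate distributions. *Statist. Probab. Lett.*, 1:327–332, 1983.
17. E. Zemel. An $O(n)$ algorithm for the linear multiple choice knapsack problem and related problems. *Inform. Process. Lett.*, 18:123–128, 1984.
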